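# Mean estimation under star-shaped constraints with fewer samples than the entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Prasadan and Neykov showed that a mean in a star-shaped set $K\subseteq\mathbb R^n$ can be estimated at the Gaussian rate when the noise has covariance at most $\sigma^2I$. They require $N\gtrsim H$ samples, where $H$ is the largest local entropy of $K$. Sub-Gaussian noise needs no such condition. We examine two ways of relaxing it.

First, nearly sub-Gaussian tails do not remove it. For every $\alpha\in(0,2)$ and $\eta>0$ there is $\nu>0$ such that, for large $n$, some star-shaped set with $H\le n^{\alpha/2+\eta}$ has squared-error minimax risk at least $\sigma^2n^{1-\eta}$ from $n^\nu$ uncorrupted samples. The noise law is unknown and need not be symmetric. It has tails of order $\exp(-ct^\alpha)$ in every direction, and any $n^\nu$ of its coordinates are exactly independent Gaussians. The exponent is sharp: for $N=n^{o(1)}$ and such tails, the worst risk over star-shaped sets with $H\le n^\tau$ is $\sigma^2n^{\min(2\tau/\alpha,1)+o(1)}$.

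Second, a weaker rate survives far below the threshold. With finite variance and no contamination, $N\gtrsim\sqrt H\log^2(enN)$ samples give risk $O(\sigma^2\sqrt{nH}/N)$. The power of $H$ in this condition and the power of $n$ in this bound are both optimal.

## 1 Introduction

### 1.1 Problem Setting

We work in the model of Peng, Prasadan and Neykov [PPN].

**Definition 1.1.** The clean data are $\tilde X_i=\mu+\xi_i$ for $i\le N$. The mean $\mu$ lies in a known set $K\subseteq\mathbb R^n$, and the $\xi_i$ are i.i.d. with an unknown law. An adversary may replace at most $\varepsilon N$ observations. We consider two noise classes:

- $\Xi_{\sigma^2}$ contains the centered laws with covariance at most $\sigma^2I$.
- For $0<\alpha<2$, the sub-Weibull class $\Xi^\alpha_{\sigma^2}$ contains the laws in $\Xi_{\sigma^2}$ with $\|\langle v,\xi\rangle\|_{L^r}\le\sigma r^{1/\alpha}$ for all unit vectors $v$ and all $r\ge2$.

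The case $\alpha=1$ is sub-exponential noise, and the excluded endpoint $\alpha=2$ is sub-Gaussian noise. Write $\mathfrak M(K)$ and $\mathfrak M_\alpha(K)$ for the minimax values of $\mathbb E\|\hat\mu-\mu\|^2$ over the two classes. As in [PPN], the supremum runs jointly over the mean, the noise law and the adversary.

With the local packing number $M^{\rm loc}$ of Section 1.4, put

$$
\delta^*=\sup\Big\{\delta\ge0:\ \frac{N\delta^2}{\sigma^2}\le\log M^{\rm loc}(\delta,c)\Big\},
\qquad
H=H(K)=1\vee\sup_{\delta>0}\log M^{\rm loc}(\delta,c).
$$

Note that $\delta^{*2}\le\sigma^2H/N$. For star-shaped $K$ of diameter $d$ and $\varepsilon<1/32$, Theorems 4.4 and 5.3 of [PPN] state that

$$
\mathfrak M(K)\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2
\qquad\text{provided that }N\gtrsim H. \tag{1.1}
$$

We ask whether stronger tail assumptions can replace this proviso, and what can be guaranteed when it fails.

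### 1.2 Related Work

Local entropy gives the minimax rate at every sample size for Gaussian noise on convex sets [N], and for sub-Gaussian noise on star-shaped sets [PN]. Later work treats contamination near the breakdown point [PeN], anisotropic Gaussian noise [Ha] and robust regression [LN].

Heavy tails are known to matter for small samples. Comminges et al. [CCNT] study one observation of a sparse vector with i.i.d. noise coordinates. There, finite variance can make sparsity useless, while sub-Weibull tails cost only a power of a logarithm. The contrast with (1.1) is raised in [PPN]. Aden-Ali et al. [ACHLZ] prove small-sample lower bounds for $\ell_p$ loss under a covariance assumption. On the positive side, [LM] bounds the error in general norms using a Rademacher average, and [BM] obtains Gaussian-type uniform bounds for classes of centered functions.

To our knowledge, no earlier lower bound gives a polynomial loss, at polynomial sample size, for sub-exponential or lighter noise. We also know of no earlier guarantee that takes effect near $N=\sqrt H$.

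Several ingredients of our proofs are classical:

- Polynomials give limited independence [J], and their restrictions to subvarieties underlie local decoding of Reed–Muller codes [Y].
- Random varieties appear in [Bu], and our dimension count is the usual one of the polynomial method [D].
- Splitting two laws into a common part and remainders is standard in robust lower bounds [CGR].
- Theorem 4.1 adapts the Le Cam–Birgé tournament [Bi], which [PPN] also uses.
- Theorem 5.1 uses a two-stage form of the pinning argument of [M, RT].

### 1.3 Organization of the Paper

Section 2 states the lower bounds, and Section 3 describes the construction behind them. Sections 4 and 5 give upper bounds for sub-Weibull and finite variance noise and show in what sense they are sharp. Section 6 contains examples, including convex ones, and Section 7 lists what remains open. The main proofs are in the appendices.

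### 1.4 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for a closed ball. A set is *$r$-separated* if its pairwise distances exceed $r$. A set $K$ is *star-shaped* if it contains the segments joining one of its points to all the others.

**Definition 1.2 (Local Packing Number).** Fix $c\ge2$. Then $M^{\rm loc}(\delta,c)$ is the largest size of a $(\delta/c)$-separated subset of $K\cap B(z,\delta)$, maximized over $z\in K$.

For star-shaped $K$ this quantity is non-increasing in $\delta$ [PPN, Lemma 1.2].

**Lemma 1.1.** Suppose $\log M^{\rm loc}(\delta,c)\le A$ for all $\delta\ge\Delta$. For $z\in K$ and an integer $j\ge0$, every $\Delta$-separated subset of $K\cap B(z,2^j\Delta)$ has at most $e^{(j+1)A}$ points.

Indeed, a maximal packing is a covering, so halving the radius multiplies the number of covering balls by at most $e^A$. After $j+1$ halvings, each ball holds at most one point of the subset.

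## 2 Lower Bounds

Both bounds in this section hold for $\varepsilon=0$, and hence for every $\varepsilon$.

**Nearly Gaussian Noise.** The first is our main result.

**Theorem 2.1 (Sub-Weibull Lower Bound).** Let $\alpha\in(0,2)$, $\kappa\in(0,1/2)$, $\nu>0$ and $\tau$ satisfy

$$
\frac\alpha2+\frac\nu\kappa<\tau\le1.
$$

For all large $n$ there is a compact star-shaped $K\subset\mathbb R^n$ with

$$
H(K)\le n^\tau
\qquad\text{and}\qquad
\mathfrak M_\alpha(K)\ge\sigma^2n^{1-2\kappa}\quad\text{for all }N\le n^\nu.
$$

For some $\nu_0>0$ independent of $n$, the bound persists if the noise is also required to have every set of at most $n^{\nu_0}$ coordinates independent and $\mathcal N(0,\sigma^2)$.

Thus the noise has covariance exactly $\sigma^2I$, and all its mixed moments up to degree $n^{\nu_0}$ are Gaussian. Choosing $\kappa$ and then $\nu$ small gives the first claim of the abstract. In that regime the constraint improves very little on the risk $\sigma^2n/N$ of the sample mean.

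**Finite Variance Noise.** A simpler instance of the construction will show that the upper bound in Section 5 is sharp.

**Lemma 2.1 (Finite Variance Lower Bound).** Let $\kappa\in(0,1)$, $\nu>0$ and $\nu/\kappa<\tau\le1$. For all large $n$ there is a compact star-shaped $K\subset\mathbb R^n$ with $H(K)\le n^\tau$ and $\mathfrak M(K)\ge\sigma^2n^{1-\kappa}$ for all $N\le n^\nu$.

## 3 Framework of the Construction

The mean encodes a polynomial over a finite field, and each observation depends on this polynomial only through its values on a random variety. The variety has many points, which makes the mean large. The polynomial has few degrees of freedom on it, which makes the observation uninformative. Finally, the equations of the variety are random enough to make the noise light-tailed. We set $\sigma=1$.

### 3.1 The Random Variety Model

Fix integers $1\le k\le m$, a power of two $q\ge4$, an even integer $p\in[2,q]$ and an integer $D\le q$. Let $\mathcal P_j$ be the space of polynomials in $m$ variables over $\mathbb F_q$ with degree less than $j$ in each variable. Let $\chi:\mathbb F_q\to\{-1,1\}$ take each value equally often.

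Put $\lambda=q^{-k}$. Let $R_0,R_1,R_{-1}$ be laws on $\mathbb R$ such that $(1-\lambda)R_0+\lambda R_{\pm1}$ has mean $\pm b$.

**Definition 3.1.** For $\theta\in\mathcal P_D$, an observation $X=(X_x)_{x\in\mathbb F_q^m}$ is generated as follows.

1. Draw $g_1,\dots,g_k$ independently and uniformly from $\mathcal P_p$, and set
$$
F=\{x\in\mathbb F_q^m:\ x_j^{mp}=g_j(x)\text{ for }j=1,\dots,k\}.
$$
2. Given these polynomials, draw the coordinates independently, with $X_x\sim R_{\chi(\theta(x))}$ for $x\in F$ and $X_x\sim R_0$ otherwise.

Each observation uses fresh polynomials $g_j$.

**Lemma 3.1 (Limited Independence).** The events $\{x\in F\}$ have probability $\lambda$ and are $p$-wise independent. Hence $X$ has $p$-wise independent coordinates and mean $\mu_\theta=(b\chi(\theta(x)))_x$.

**Lemma 3.2 (Hidden Polynomial).** If $Nm^mp^k<D^k$, then every estimator based on $N$ observations satisfies

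$$
\max_{\theta\in\mathcal P_D}\mathbb E_\theta\|\hat\mu-\mu_\theta\|^2\ge b^2(q-D)^m.
$$

### 3.2 Gaussian Coordinates and Tail Control

Choose $b$ so that $\mathbb P(|\mathcal N(0,1)|\le b)=\lambda$. Then $b\ge\lambda$. Let $\varphi_{\pm1}$ be the densities of $\mathcal N(\pm b,1)$. Their minimum $\varphi_0=\varphi_1\wedge\varphi_{-1}$ has integral $1-\lambda$. Define the three laws by their densities:

$$
R_0=\frac{\varphi_0}{1-\lambda},
\qquad
R_{\pm1}=\frac{\varphi_{\pm1}-\varphi_0}{\lambda}. \tag{3.1}
$$

By Lemma 3.1, the noise $\xi=X-\mu_\theta$ has $p$-wise independent standard Gaussian coordinates. This controls its moments up to order $p$. The next lemma controls all of them.

**Lemma 3.3 (Moments of Every Order).** Use (3.1), and let $\gamma>1/2$ satisfy $q\le p^{2\gamma}$. Put

$$
L=2(\log_2q)^\gamma\Big(1+\sum_{j\ge1}j^{-2\gamma}\Big)^{1/2}.
$$

For every $\theta$ and every unit vector $v$,

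$$
\|\langle v,\xi\rangle\|_{L^r}\le
\begin{cases}
\sqrt r,&2\le r\le p,\\
L^mr^\gamma,&r\ge p.
\end{cases}
$$

## 4 Minimax Rate for the Sub-Weibull Case

For sub-Weibull noise, the upper bound in (1.1) holds at every sample size once one term is added.

**Theorem 4.1 (Sub-Weibull Upper Bound).** For every star-shaped $K$, $N\ge1$, $\alpha\in(0,2)$ and $\varepsilon\le1/4$,

$$
\mathfrak M_\alpha(K)\le C_\alpha\Big[\delta^{*2}+\sigma^2\Big(\frac{\delta^*}{\sigma}\Big)^{4/\alpha}+\varepsilon\sigma^2\Big].
$$

The added term comes from a union bound. Theorem 2.1 shows that no estimator can improve its exponent.

**Theorem 4.2 (Worst-Case Minimax Rate).** Fix $\alpha\in(0,2)$ and $\tau,\eta>0$, and put $\rho=\min(2\tau/\alpha,1)$. There is $\nu>0$ such that for all large $n$, all $N\le n^\nu$ and all $\varepsilon\le1/4$,

$$
\sigma^2n^{\rho-\eta}\le\sup_K\mathfrak M_\alpha(K)\le C_\alpha\sigma^2n^\rho.
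$$

The supremum is over star-shaped $K\subseteq\mathbb R^n$ with $H(K)\le n^\tau$. In particular, it equals $\sigma^2n^{\rho+o(1)}$ when $N=n^{o(1)}$.

**Remark 4.1.** For sub-Gaussian noise without contamination, the same supremum is $O(\sigma^2n^\tau)$ by [PN]. In units of $\sigma^2$, sub-exponential noise can therefore essentially square the risk. No polylogarithmic sample size prevents this.

## 5 Minimax Bounds for the Finite Variance Case

In this section $\varepsilon=0$. Testing two fixed candidates cannot give error probability $e^{-N^2}$ at the scales considered here. We instead use the mutual information between two observations, which can be made as small as $H/N^2$ by conditioning on other observations.

**Lemma 5.1 (One Localization Step).** Let $\sigma=1$, $z\in K$ and $r>0$. From $N'\ge C\sqrt H(1+\sqrt n/r^2)$ observations one can construct a randomized estimator, taking finitely many values in $K\cap B(z,r)$, such that

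$$
\mathbb E\|\hat\mu-\mu\|^2\le r^2/360
$$

for all $\mu\in K\cap B(z,r)$ and all noise laws in $\Xi_1$.

**Theorem 5.1 (Square Root Sample Size).** There is an absolute constant $C$ such that, for $\varepsilon=0$ and every nonempty $K\subseteq\mathbb R^n$,

$$
N\ge C\sqrt H\log^2(enN)
\quad\Longrightarrow\quad
\mathfrak M(K)\le C\sigma^2\frac{\sqrt{nH}}{N}.
$$

The bound is the geometric mean of the entropy rate $\sigma^2H/N$ and the unconstrained rate $\sigma^2n/N$.

**Theorem 5.2 (Sharpness).** Fix $a\in(0,1/2)$ and $A\ge1$. Each of the following occurs along a sequence of star-shaped sets and sample sizes, with $n\to\infty$ and $\varepsilon=0$.

1. The condition of Theorem 5.1 holds, and $\mathfrak M(K)/(\sigma^2n^aH^A)\to\infty$.
2. We have $N\ge H^a\log^An$, and $\mathfrak M(K)/(\sigma^2\sqrt n\,H^A)\to\infty$.

## 6 Examples

### 6.1 Explicit Sample Sizes and Convex Constraints

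With $\alpha=1$, $\kappa=0.05$ and $\nu=0.005$, Theorem 2.1 gives a set of entropy at most $n^{0.61}$ whose sub-exponential risk is at least $\sigma^2n^{0.9}$. Optimizing over $\kappa$ gives the following statement, which also covers convex sets.

**Lemma 6.1.** Let $\alpha\in(0,2)$, $0<\nu<(\sqrt2-\sqrt{1+\alpha/2})^2$ and

$$
0<s<(\sqrt2-\sqrt\nu)^2-1-\alpha/2.
$$

For large $n$ and $N=\lfloor n^\nu\rfloor$, some star-shaped set has $\mathfrak M_\alpha\ge n^s\delta^{*2}$. Some centrally symmetric convex polytope has $\mathfrak M_\alpha\ge n^{s/2}\delta^{*2}$.

### 6.2 Noise with All Moments

No fixed number of Gaussian moments reduces the required sample size to a power of $H$ below $1/2$.

**Lemma 6.2.** For every $a\in(0,1/2)$ and $A\ge1$ there are $\alpha,\nu>0$ with the following property. For large $n$ and $N=\lfloor n^\nu\rfloor$, there are star-shaped sets with

$$
N\ge H^a\log^An
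\qquad\text{and}\qquad
\frac{\mathfrak M_\alpha(K)}{\sigma^2H^A}\to\infty.
$$

This holds with the Gaussian coordinate restriction of Theorem 2.1.

## 7 Discussion

The sample size condition in (1.1) is not a consequence of having only two moments. Without it, the local entropy rate fails polynomially for every tail exponent $\alpha<2$, and Theorem 4.2 gives the exact exponent of the worst loss for $N=n^{o(1)}$.

Several questions remain open. We do not determine the largest admissible $\nu$ in Lemma 6.1. In particular, we do not know whether $N\ge\sqrt H\operatorname{polylog}n$ restores the Gaussian rate for sub-exponential noise. Theorem 5.1 does not cover contamination, and we do not claim it is sharp at every $N$ between $\sqrt H$ and $H$. Finally, our noise law varies with the mean and is not required to be symmetric, so the lower bounds do not address the known or symmetric cases of [PPN].

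## Appendix A: Proof for Lower Bounds

By scaling, we take $\sigma=1$ in all the appendices.

### Proof of Lemma 3.1

Take at most $p$ distinct points. For each of them, some product of at most $p-1$ affine functions is nonzero there and vanishes at the others. This product lies in $\mathcal P_p$, so evaluation at these points is a surjective linear map on $\mathcal P_p$. The values of the $g_j$ at these points are therefore independent and uniform, which gives all the claims. ∎

### Proof of Lemma 3.2

We first bound the dimension of the restriction of $\mathcal P_D$ to one set $F$. Each $g_j$ has total degree less than $mp$. Replacing a factor $x_j^{mp}$ of a monomial by $g_j$ therefore lowers its total degree and preserves its values on $F$.

By repeated replacement, every element of $\mathcal P_D$ agrees on $F$ with a polynomial whose exponents are less than $mp$ in the first $k$ variables and less than $md'$ in the others, where $d'=D$. The restrictions thus form a space of dimension at most $m^mp^kD^{m-k}$.

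Let $F_1,\dots,F_N$ be the sets used by the observations, and let $\mathcal W\subseteq\mathcal P_D$ consist of the polynomials vanishing on their union. For every realization,

$$
\dim\mathcal W\ge D^m-Nm^mp^kD^{m-k}>0.
$$

Give $\theta$ the uniform prior. Reveal the sets $F_i$ and the values of $\theta$ on their union. Given this information, the data are independent of $\theta$, and $\theta$ is uniform on a coset of $\mathcal W$.

Choose a nonzero $w\in\mathcal W$. Wherever $w(x)\ne0$, evaluation at $x$ is a nonzero linear functional on $\mathcal W$. Hence $\theta(x)$ is conditionally uniform, and $\mu_\theta(x)$ has conditional variance $b^2$.

A nonzero element of $\mathcal P_D$ is nonzero at no fewer than $(q-D+1)^m$ points, by induction on the number of variables. Summing the conditional variances proves the lemma. ∎

### Proof of Lemma 3.3

For a standard Gaussian $G$ and even $r$, the AM–GM inequality gives $\mathbb EG^r=(r-1)!!\le(r/2)^{r/2}$. Rounding up to an even integer shows that $\|G\|_{L^r}\le\sqrt r$ for all real $r\ge2$. The moments of $\langle v,\xi\rangle$ up to the even order $p$ are Gaussian, so the same argument proves the first bound.

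An *$\ell$-slice* is a subset of $\mathbb F_q^m$ obtained by fixing the first $m-\ell$ coordinates. We show by induction on $\ell$ that every $v$ supported on an $\ell$-slice satisfies

$$
\|\langle v,\xi\rangle\|_{L^r}\le L^\ell r^\gamma\|v\|
\qquad\text{for all }r\ge2. \tag{A.1}
$$

For $\ell=0$ there is a single Gaussian coordinate. For $r\le p$ the first bound applies. So let $\ell\ge1$ and $r\ge p$.

**Independence of parallel slices.** Split the slice into $q$ smaller slices according to the value $a$ of its first free coordinate. Write $v=\sum_av_a$ accordingly, and set $S_a=\langle v_a,\xi\rangle$.

The restriction of each $g_j$ to the $\ell$-slice is a uniform polynomial with degree less than $p$ in each free variable. By interpolation in the first free variable, its restrictions to any $p$ of the smaller slices are independent. The additional randomness in Definition 3.1 is independent across coordinates. Hence the $S_a$ are $p$-wise independent.

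**Order statistics.** Put $Z_a=|S_a|/(L^{\ell-1}\|v_a\|)$, with $Z_a=0$ if $v_a=0$. By induction, $\|Z_a\|_{L^t}\le t^\gamma$ for $t\ge2$. Let $Z_{(1)}\ge\dots\ge Z_{(q)}$ be the ordered values. For $j\le p$, independence gives

$$
\mathbb EZ_{(j)}^{jt}\le\sum_{|I|=j}\prod_{a\in I}\mathbb EZ_a^t\le q^jt^{\gamma jt}.
$$

Take $t=(r/j)\log_2q$. Then $t\ge2$, $jt\ge r$ and $q^{1/t}\le2$, so

$$
\|Z_{(j)}\|_{L^r}\le2\Big(\frac{r\log_2q}{j}\Big)^\gamma.
$$

For $j>p$ we use $Z_{(j)}\le Z_{(p)}$. Cauchy–Schwarz, followed by the triangle inequality in $L^{r/2}$, gives

$$
\begin{aligned}
\Big\|\sum_aS_a\Big\|_{L^r}
&\le L^{\ell-1}\|v\|\Big(\sum_{j=1}^q\|Z_{(j)}\|_{L^r}^2\Big)^{1/2}\\
&\le2L^{\ell-1}\|v\|(r\log_2q)^\gamma\Big(\sum_{j\le p}j^{-2\gamma}+\frac q{p^{2\gamma}}\Big)^{1/2}\\
&\le L^\ell r^\gamma\|v\|.
\end{aligned}
$$

This proves (A.1). The case $\ell=m$ is the lemma. ∎

### Proof of Theorem 2.1

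Choose a rational $k/m<\kappa$ and a number $\beta>\alpha/2$ with $\beta+\nu m/k<\tau$. These stay fixed as $n$ grows. Let $q$ be the largest power of two with $q^m\le n$, so that $q^m\asymp n$. Set

$$
p=2\lceil q^\beta\rceil,
\qquad
D=\big\lfloor p(m^mn^\nu)^{1/k}\big\rfloor+1.
$$

Then $p<D\asymp q^{\beta+\nu m/k}=o(q)$. Use Definition 3.1 with the laws (3.1). Fill the remaining $n-q^m$ coordinates with mean zero and independent standard Gaussian noise. Let

$$
K=\{t\mu_\theta:\ 0\le t\le1,\ \theta\in\mathcal P_D\}.
$$

**Entropy.** Within a ball of radius $\delta$, each segment contains at most $2c+1$ points of a $(\delta/c)$-separated set. For large $n$, therefore,

$$
H(K)\le D^m\log q+\log(2c+1)\le n^\tau.
$$

**Noise.** The coordinates are $p$-wise independent standard Gaussians, and $p\ge n^{\beta/(2m)}$ for large $n$. For $r\le p$, every unit marginal thus has $L^r$ norm at most $\sqrt r\le r^{1/\alpha}$.

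For $r\ge p$, apply Lemma 3.3 with $\gamma=1/(2\beta)\in(1/2,1/\alpha)$. Including the added coordinates, the norm is at most $(L^m+1)r^\gamma$. Since $L^m$ is polylogarithmic in $q$, we have $L^m+1\le p^{1/\alpha-\gamma}$ for large $n$. The norm is then at most $r^{1/\alpha}$, so the noise belongs to $\Xi_1^\alpha$.

**Risk.** Lemma 3.2 applies for every $N\le n^\nu$. For large $n$, it gives

$$
\mathfrak M_\alpha(K)\ge b^2(q-D)^m\ge\tfrac12b^2q^m\ge\tfrac12q^{m-2k}\ge n^{1-2\kappa}. \tag{A.2}
$$

This completes the proof. ∎

### Proof of Lemma 2.1

Choose $k/m<\kappa$ with $\nu m/k<\tau$. Repeat the preceding construction with $p=2$, taking $R_0$ to be the point mass at $0$ and $R_{\pm1}$ the point masses at $\pm\lambda^{-1/2}$. Then $b^2=\lambda$.

The coordinates are pairwise independent with variance at most one, so the noise is in $\Xi_1$. Now $D\asymp q^{\nu m/k}=o(q)$, and again $H(K)\le n^\tau$. Lemma 3.2 gives risk at least $q^{m-k}/2\ge n^{1-\kappa}$ for large $n$. ∎

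## Appendix B: Proof for the Sub-Weibull Case

### Proof of Theorem 4.1

Put

$$
h=\max\{64\delta^{*2},\,16/N,\,4\varepsilon\},
\qquad
\Delta=32\max\{\sqrt h,\,(2h)^{1/\alpha}\}.
$$

Since $\sqrt h/4>\delta^*$, monotonicity gives $\log M^{\rm loc}(\delta,c)\le Nh/16$ for all $\delta\ge\Delta$. Let $\mathcal S$ be a maximal $\Delta$-separated subset of $K$, and let $y_0\in\mathcal S$ be within $\Delta$ of $\mu$.

**The estimator.** Form $B=\min(N,\lceil Nh\rceil)$ disjoint blocks of $\lfloor N/B\rfloor$ observations each. At most $\varepsilon N\le B/4$ blocks are corrupted. Say that $y'$ *beats* $y$ if at least half of the block means are at least as close to $y'$ as to $y$. Let $\hat\mu$ minimize

$$
T(y)=\sup\{\|y'-y\|:\ y'\in\mathcal S\text{ beats }y\}
$$

over $\mathcal S$. In every pair one point beats the other, so $\|y-y_0\|\le T(y)\vee T(y_0)$. If $T(y_0)<\infty$, only finitely many $y$ have $T(y)\le T(y_0)$. A minimizer then exists and satisfies $\|\hat\mu-y_0\|\le T(y_0)$.

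**One comparison.** Suppose $\|y-y_0\|>t\ge4\Delta$, and put $u=(y-y_0)/\|y-y_0\|$. If $y$ beats $y_0$, at least $B/4$ of the clean block means $Y$ satisfy $\langle u,Y-\mu\rangle\ge t/4$. This has probability at most $2^B\pi^{B/4}$, where $\pi$ is the probability for one block. There are two cases.

- If $h\le1$, then $Nh\le B\le2Nh$ and each block has at least $1/(4h)$ observations. Chebyshev's inequality gives $\pi\le64h/t^2$.
- If $h>1$, then $B=N$. The moment bound of order $2h$ gives $\pi\le(4(2h)^{1/\alpha}/t)^{2h}$.

In both cases, $\mathbb P(y\text{ beats }y_0)\le(\Delta/t)^{Nh/2}$.

**All comparisons.** Let $j\ge2$. By Lemma 1.1, the probability that $y_0$ is beaten by a point at distance in $(2^j\Delta,2^{j+1}\Delta]$ is at most

$$
e^{(j+2)Nh/16}\,2^{-jNh/2}\le2^{-jNh/4}\le2^{-4j}.
$$

Summing over $j$ gives $\mathbb ET(y_0)^2\lesssim\Delta^2$. Hence

$$
\mathfrak M_\alpha(K)\le C_\alpha\big(\delta^{*2}+(\delta^*)^{4/\alpha}+\varepsilon+1/N\big).
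$$

It remains to remove the term $1/N$. A star-shaped set contains a segment of every length less than $d/2$. Thus $M^{\rm loc}(\delta,c)\ge2$ for $0<\delta<d/2$, and $\delta^{*2}\ge\min(d^2/4,(\log2)/N)$. Either $1/N\lesssim\delta^{*2}$, or a constant estimator already has risk at most $d^2\le4\delta^{*2}$. ∎

### Proof of Theorem 4.2

**Upper bound.** Since $\delta^{*2}\le n^\tau$, Theorem 4.1 gives risk at most $C_\alpha n^{2\tau/\alpha}$. Next consider the coordinatewise median. In each coordinate, at least $N/4$ clean observations are at least as far from the true mean as the median is. Its squared error is therefore at most $(4/N)\sum_i\|\xi_i\|^2$, and its risk is at most $4n$.

**Lower bound.** Choose $\rho'\in(0,\rho)$ and $\kappa\in(0,1/2)$ with $\rho'(1-2\kappa)>\rho-\eta$. Then $\tau'=\min(1,\tau/\rho')$ exceeds $\alpha/2$. Choose $\nu'>0$ with $\alpha/2+\nu'/\kappa<\tau'$.

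Apply Theorem 2.1 with $(\kappa,\nu',\tau')$ in dimension $\lfloor n^{\rho'}\rfloor$, and pad both the mean and the noise with zeros. The entropy is at most $n^\tau$. For any fixed $\nu<\rho'\nu'$ and large $n$, the risk is at least $n^{\rho-\eta}$ for all $N\le n^\nu$. ∎

## Appendix C: Proof for the Finite Variance Case

### Proof of Lemma 5.1

Translate so that $z=0$, and put $\omega=2^{-14}$. Let $\mathcal S$ be a maximal $\omega r$-separated subset of $K\cap B(0,r)$. By Lemma 1.1, $\log|\mathcal S|\le15H$.

**Reduction to a prior.** Add independent $\mathcal N(0,I)$ noise to each observation. The possible observation laws $P$ now have densities and covariance at most $2I$. Randomized rules with values in $\mathcal S$ form a convex, weak-* compact subset of $(L^\infty)^{\mathcal S}$, on which each risk is affine and continuous. By the minimax theorem [F], the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors on $P$.

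Fix such a prior. Draw $P$ from it, and draw $X_1,X_2,\dots$ independently from $P$. Let $\mu$ be the mean of $P$ and $\theta$ its nearest point in $\mathcal S$, with a fixed rule for ties. Put $T=\lfloor N'/2\rfloor$.

**First conditioning.** By the chain rule for mutual information, some $s<T$ satisfies

$$
I(\theta;X_{s+1}\mid X_{\le s})\le15H/T.
$$

Using fresh randomness, draw $\tilde P$ from the conditional law of $P$ given $(\theta,X_{\le s})$, and then draw $U\sim\tilde P$. The triple $(\theta,X_{\le s},U)$ has the same law as $(\theta,X_{\le s},X_{s+1})$. Moreover, $U$ is independent of $X_{>s}$ given $(\theta,X_{\le s})$. The mean $\tilde\mu$ of $\tilde P$ satisfies $\|\tilde\mu-\mu\|\le2\omega r$.

**Second conditioning.** The chain rule and data processing give

$$
\sum_{t=s}^{s+T-1}I(U;X_{t+1}\mid X_{\le t})\le I(U;\theta\mid X_{\le s})\le15H/T.
$$

Hence some $t<2T$ in this range satisfies

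$$
J:=I(U;X_{t+1}\mid X_{\le t})\le15H/T^2.
$$

Again using fresh randomness, draw $P'$ from the conditional law of $P$ given $X_{\le t}$, and draw $X'\sim P'$. Let $\mu'$ and $\theta'$ be the mean of $P'$ and its nearest point in $\mathcal S$. Our estimator is $\theta'$. By construction, $J$ is the Kullback–Leibler divergence of the law of $(X_{\le t},U,X_{t+1})$ from that of $(X_{\le t},U,X')$.

**Comparing inner products.** Given $(P,\tilde P,P',X_{\le t})$, the vectors $U$, $X_{t+1}$ and $X'$ are independent. Their means have norm at most $r$, and their covariances are at most $2I$. Thus $\langle U,X_{t+1}\rangle$ and $\langle U,X'\rangle$ each have second moment at most

$$
r^4+4r^2+4n\le(r^2+2\sqrt n)^2.
$$

For any two laws $Q_1,Q_0$, Cauchy–Schwarz and the bound $\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le\mathrm{KL}(Q_1\|Q_0)$ give

$$
|\mathbb E_{Q_1}f-\mathbb E_{Q_0}f|^2\le2\big(\mathbb E_{Q_1}f^2+\mathbb E_{Q_0}f^2\big)\,\mathrm{KL}(Q_1\|Q_0).
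$$

Applying this to the inner product yields

$$
\mathbb E\langle\tilde\mu,\mu-\mu'\rangle\le2(r^2+2\sqrt n)\sqrt J.
$$

Since $\mu$ and $\mu'$ have the same law,

$$
\tfrac12\mathbb E\|\mu-\mu'\|^2=\mathbb E\langle\mu,\mu-\mu'\rangle\le2(r^2+2\sqrt n)\sqrt J+4\omega r^2.
$$

Therefore

$$
\mathbb E\|\theta'-\mu\|^2\le(2\omega^2+16\omega)r^2+8(r^2+2\sqrt n)\frac{\sqrt{15H}}T.
$$

This is at most $r^2/360$ when $C$ is large enough. ∎

### Proof of Theorem 5.1

We use a standard selection rule [HS]. From a list of points, choose one that minimizes the radius of a ball, centered at that point, containing more than half of the list. If more than half of the list lies in $B(\mu,t)$, this radius is at most $2t$, and the chosen point lies in $B(\mu,3t)$.

Set $r^2=C_1\sqrt{nH}/N$ for a large constant $C_1$. Put $r_j=2^jr$ and $j_0=1\vee\lceil\log_2(n/r^2)\rceil$. Then $j_0\lesssim\log(enN)$ and $r_{j_0}\ge n/r$.

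**Initial point.** Apply the selection rule to five observations. The result $y$ satisfies $\mathbb P(\|y-\mu\|>3t)\le10(n/t^2)^3$. From a fixed countable dense subset of $K$, choose $z_{j_0}$ within $\operatorname{dist}(y,K)+1$ of $y$. Then $\mathbb E\|z_{j_0}-\mu\|^4\lesssim n^2$.

**Refinement.** For $j=j_0,\dots,1$, run Lemma 5.1 on $K\cap B(z_j,r_j)$ with $C_2j$ fresh batches. Apply the selection rule to the outputs to obtain $z_{j-1}$. All centers lie in a countable set, so the procedure is measurable.

Suppose $\|z_j-\mu\|\le r_j$. By Markov's inequality, each output is within $r_j/6$ of $\mu$ with probability at least $0.9$. For a large absolute constant $C_2$, Hoeffding's inequality then gives $\|z_{j-1}-\mu\|\le r_{j-1}$, except with probability at most $16^{-j}$.

**Risk.** We always have $\|z_{j-1}-z_j\|\le r_j$. There are three possibilities.

- If $\|z_{j_0}-\mu\|>r_{j_0}$, the final error is at most $3\|z_{j_0}-\mu\|$.
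- If the first failure occurs at refinement step $j$, the final error is at most $3r_j$.
- Otherwise the final error is at most $r$.

Consequently,

$$
\mathbb E\|z_0-\mu\|^2\lesssim\frac{n^2}{r_{j_0}^2}+\sum_{j\ge1}16^{-j}r_j^2+r^2\lesssim r^2.
$$

**Sample size.** The number of observations used is at most a constant times

$$
\sum_{j=1}^{j_0}j\sqrt H\Big(1+\frac{\sqrt n}{4^jr^2}\Big)\lesssim\sqrt H\log^2(enN)+\frac N{C_1}.
$$

It is at most $N$ once $C_1$ and then $C$ are large enough. Averaging over the auxiliary randomness does not increase the risk. ∎

### Proof of Theorem 5.2

Apply Lemma 2.1 with $N=\lfloor n^\nu\rfloor$ and the following parameters.

1. Take $\kappa\in(1/2,1-a)$, $0<\tau<(1-\kappa-a)/A$ and $\nu\in(\tau/2,\kappa\tau)$.
2. Take $\kappa\in(a,1/2)$, $0<\tau<(1/2-\kappa)/A$ and $\nu\in(a\tau,\kappa\tau)$.

In each case, both assertions follow from $H\le n^\tau$ and $\mathfrak M(K)\ge n^{1-\kappa}$. ∎

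## Appendix D: Proof for Examples

### Proof of Lemma 6.1

Take $\kappa=\sqrt{\nu/2}$. The assumptions give $\kappa<1/2$ and $\alpha/2+\sqrt{2\nu}<1$. Choose $\tau\le1$ slightly above $\alpha/2+\sqrt{2\nu}$, so that

$$
s':=1-2\kappa-\tau+\nu>s.
$$

The set of Theorem 2.1 has $\delta^{*2}\le h_0:=n^\tau/N$ and risk at least $n^{1-2\kappa}\asymp n^{s'}h_0$. This proves the first claim.

For the second, take the convex hull of the vectors $\pm\mu_\theta$. They have a common norm $R$, with $R^2=b^2q^m\gtrsim n^{s'}h_0$. By (A.2), the risk on this polytope is at least $R^2/2$.

We bound its entropy by Maurey's sampling argument. Write a point of the polytope as the mean of a random vertex. The average of $\ell$ independent copies has mean squared error at most $R^2/\ell$. Hence the averages of $\ell$ vertices form an $(R/\sqrt\ell)$-cover, and

$$
\log M^{\rm loc}(\delta,c)\le\Big\lceil\frac{4c^2R^2}{\delta^2}\Big\rceil\log(2|\mathcal P_D|)\lesssim\Big(1+\frac{R^2}{\delta^2}\Big)n^\tau.
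$$

It follows that $\delta^{*2}\lesssim h_0+R\sqrt{h_0}\lesssim R^2n^{-s'/2}$, which proves the second claim. ∎

### Proof of Lemma 6.2

Choose $\kappa\in(a,1/2)$, $0<\tau<(1-2\kappa)/A$, $\nu\in(a\tau,\kappa\tau)$ and $0<\alpha<2(\tau-\nu/\kappa)$. Theorem 2.1 gives $H\le n^\tau$ and $\mathfrak M_\alpha(K)\ge n^{1-2\kappa}$. Both assertions follow. ∎
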